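\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mrm}{\mathrm}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{PMU-based inertia and damping estimation with an unknown linear governor - Sharp accuracy limits in the presence of measurement noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
System operators often have to infer the inertia and the damping of a generator from phasor measurement unit (PMU) data without a model of its governor and turbine. The present work determines how accurately this can be done. The stator parameters are assumed known. The governor is a speed-driven, linear time-invariant system of arbitrary order, known only to lie within a given $\mathcal H_2$ distance of a nominal model, which may be zero. For a complete transient and a joint energy bound on governor mismatch and noise, the smallest worst-case errors are shown to be explicit functions of two frequency moments of $\log(1+\mrm{SNR})$, unless prior parameter bounds are tighter. They are attained by a closed-form estimator. The formula is exact if the rotor angle is noise-free, and asymptotically exact for small noise otherwise. For $N$ samples of stationary, band-limited ambient data with smooth spectra, white measurement noise and no in-band torque disturbance, the minimax errors of inertia and damping decay as $(\log N)^{-3/2}$ and $(\log N)^{-1/2}$. The sharp constants depend only on the $\mathcal H_2$ bound and the bandwidth. No model of the automatic voltage regulator or the power system stabilizer is used.
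\end{abstract}

\section{Introduction}
\subsection{Motivation}
Dynamic security assessment relies on the inertia and damping of generation units which the transmission system operator does not own and for which documentation may be missing. Phasor measurement units (PMUs) offer a way to recover these data. The method of \cite{LM20,LM22a} reconstructs the rotor angle algebraically from the terminal phasors and then identifies the swing equation. In \cite{LM22b}, its errors are shown to be ultimately bounded under small noise and persistent excitation, whatever automatic voltage regulator (AVR) and power system stabilizer (PSS) are installed.

One controller remains in that analysis. The mechanical torque has to be available up to a small error, and it is obtained from a model of the governor and turbine. For an undocumented unit, this model is unknown as well. Other approaches measure or model the primary control \cite{SAO19}, fit a low-order governor \cite{MFM15}, or fit a classical machine model to ambient covariances \cite{Biz24}. The frequency range in which the governor might be neglected is investigated in \cite{MVJ21}. Fisher information bounds, such as those of \cite{Kum26}, refer to a fixed finite-dimensional model.

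A governor can imitate additional inertia or damping on any bounded frequency band. It is therefore not evident whether noisy PMU data determine these parameters when the governor has no prescribed structure or order, nor what the best possible accuracy is.

\subsection{Contributions}
We answer both questions for the flux-decay generator of \cite{LM22b} with known stator parameters. The governor is speed-driven and linear time-invariant (LTI), and its $\mathcal H_2$ distance from a nominal model is at most $K$. The bound $K$ need not be small. There are three contributions.
\begin{enumerate}
\item We compute in closed form how well a causal governor can conceal a change of inertia and damping. The solution also yields an explicit estimator (Proposition~\ref{pro:ext}).
\item For a complete transient and a joint energy bound on governor mismatch and noise, the smallest worst-case inertia error is
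\begin{equation*}
\frac{K}{\sqrt{c_2+c_0^3/12}},\qquad c_k=\frac1{2\pi}\int_{\mathbb R}\omega^k\log(1+S(\omega))\,\mrm d\omega,
\end{equation*}
where $S$ is a signal-to-noise ratio (SNR) of the record, unless prior parameter bounds are tighter. A similar formula holds for the damping (Theorem~\ref{thm:tr}). Both are exact without rotor angle noise. With it, they hold for large $c_0$ up to a factor $1+\mathcal O(c_0^{-1/2})$. In particular, any transient with nonzero in-band content determines both parameters as the noise vanishes, without persistent excitation.
\item We consider $N$ samples of stationary ambient data, limited to a band of two-sided width $\beta$ Hz, with smooth spectra, white noise and no in-band torque disturbance. The minimax root-mean-square errors of inertia and damping are asymptotic to
\begin{equation*}
\sqrt{12}\,K(\beta\log N)^{-3/2}\quad\text{and}\quad 2K(\beta\log N)^{-1/2}
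\end{equation*}
(Theorem~\ref{thm:amb}). The lower bound holds already for a known linear network with known Gaussian load and noise statistics. We also give the sharp constants for governors with any finite additional roll-off, for which the rates remain logarithmic.
\end{enumerate}

Several ingredients are classical. For a constant polynomial, Proposition~\ref{pro:ext} reduces to the filtering formula of Yovits and Jackson \cite{YJ55}. Recovering a causal function from a band by means of an outer function is Carleman's idea, which underlies the bounded extremal problems of \cite{BLS18}; logarithmic behavior in such problems is discussed in \cite{BLP14}. Sharp power laws for continuation to interior points of a half-plane are proved in \cite{GH18}, whereas inertia and damping are coefficients at the boundary point $s=\infty$. Joint energy bounds go back to \cite{BR71}, the link between deterministic and statistical recovery is developed in \cite{Don94}, and the statistical lower bound uses Le Cam's two-point method \cite{Tsy09}. To our knowledge, the information matrix \eqref{eq:J}, its sharpness with noise in both signals, and the ambient law are new.

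Section II introduces the model, and Section III contains the results with their proofs. A numerical example follows in Section IV, and Section V concludes.

\section{Model of the generator and its governor}
We consider one synchronous generator (SG) of a multi-machine system, described by the third-order flux-decay model \cite{SP06,LM22b}
\begin{subequations}\label{eq:model}
\begin{align}
\dot x_1&=x_2,\\
M\dot x_2&=T_\mrm{m}-T_\mrm{e}-Dx_2,\label{eq:swing}\\
T_\mrm{d0}'\dot x_3&=-x_3-(x_\mrm{d}-x_\mrm{d}')I_\mrm{d}+E_\mrm{f}.\label{eq:flux}
\end{align}
\end{subequations}
Here $x_1$ is the rotor angle, $x_2$ the relative shaft speed, $x_3$ the quadrature-axis internal voltage and $E_\mrm{f}$ the field voltage. The unknown parameters are $\theta=[M\ \ D]^\top$, where $D$ is the damping and $M=2H/\omega_\mrm{s}$, with inertia constant $H$ and synchronous speed $\omega_\mrm{s}$. Let $\vec V$ and $\vec I$ be the terminal phasors and $I_\mrm{d}=|\vec I|\sin(x_1-\arg\vec I)$. With the usual notation for the stator resistance and the reactances, the stator equation and the air-gap torque read
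\begin{equation}\label{eq:stator}
\vec\psi:=\vec V+(R_\mrm{s}+\jj x_\mrm{q})\vec I=\big(x_3+(x_\mrm{q}-x_\mrm{d}')I_\mrm{d}\big)\ee^{\jj x_1},\qquad T_\mrm{e}=\mrm{Re}\{\vec\psi\,\vec I^{\,*}\}.
\end{equation}
The factor multiplying $\ee^{\jj x_1}$ is assumed positive, and $R_\mrm{s}$ and $x_\mrm{q}$ are assumed known. Evaluating \eqref{eq:stator} with the measured phasors is the algebraic observer of \cite{LM22a}. We write its outputs, with the angle unwrapped, as
\begin{equation*}
\hat x_1=x_1+w_1,\qquad \hat T_\mrm{e}=T_\mrm{e}+w_\mrm{e}.
\end{equation*}
The estimation is decentralized, so $\vec V$ and $E_\mrm{f}$ are treated as arbitrary signals.

On the imaginary axis $s=\jj\omega$, we use the inner product $\langle f,g\rangle=\frac1{2\pi}\int_{\mathbb R}f\bar g\,\mrm d\omega$. It is real, since all functions below are conjugate symmetric. The associated norm is $\|\cdot\|$, and $\|\cdot\|_B$ is its restriction to a set $B$ of frequencies. The space $\mathcal H_2$ consists of the transfer functions with a real, causal, square-integrable impulse response.

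The mechanical torque is
\begin{equation}\label{eq:gov}
T_\mrm{m}=T_\mrm{ref}-g*x_2+w_\mrm{m},
\end{equation}
with a known constant set point $T_\mrm{ref}$ and a disturbance $w_\mrm{m}$. The impulse response $g$ of the governor and turbine is unknown, and its transfer function is $G\in\mathcal H_2$. A nominal model $G_0\in\mathcal H_2\cap\mathcal H_\infty$ is given, where $G_0=0$ is allowed. By \eqref{eq:swing} and \eqref{eq:gov}, the transfer function from $x_2$ to $T_\mrm{ref}-T_\mrm{e}+w_\mrm{m}$ is
\begin{equation}\label{eq:Z}
Z(s)=Ms+D+G(s).
\end{equation}

\begin{remark}
The class $\mathcal H_2$ contains all stable, strictly proper governors of any order, including those with delays or non-minimum phase turbines. A direct feedthrough cannot be distinguished from $D$ and is counted as damping. Nonlinear effects such as deadbands are covered only as part of $w_\mrm{m}$.
\end{remark}

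\section{Parameter estimation with an unknown governor in the presence of measurement noise}
We first solve an extremal problem which eliminates $G$. Its solution is then applied to transients and to ambient data. Standard facts on Hardy spaces are used as in \cite[Chapters II and III]{Gar07}.

\subsection{Elimination of the governor}
A change of $\theta$ adds a polynomial $p$ to $Z$. The governor conceals it by adding some $Q\in\mathcal H_2$ for which $p+Q$ is small wherever the data are informative. Let the even function $S\ge0$ weight the frequencies, and assume $\int(1+\omega^2)^qS\,\mrm d\omega<\infty$ for an integer $q\geq1$. For even $k\le2q$ and $\mrm{Re}\,s>0$, define
\begin{equation}\label{eq:cb}
c_k=\frac1{2\pi}\int_{\mathbb R}\omega^k\log(1+S(\omega))\,\mrm d\omega,\qquad
b(s)=\exp\Big(-\frac1{2\pi}\int_{\mathbb R}\frac{\log(1+S(\nu))}{s-\jj\nu}\,\mrm d\nu\Big).
\end{equation}
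By the Poisson formula, $|b|\le1$, and $|b(\jj\omega)|^2=1/(1+S(\omega))$ almost everywhere. We also use the series in $1/s$
\begin{equation*}
b_\infty(s)=\exp\Big(-\sum_{k=0}^q(-1)^kc_{2k}s^{-2k-1}\Big).
\end{equation*}
Let $[\cdot]_+$ denote the polynomial part of a series at infinity and $[\cdot]_{-1}$ its coefficient of $s^{-1}$. For real polynomials $p,p'$ of degree at most $q$, set
\begin{equation}\label{eq:defI}
p^\sharp=[p/b_\infty]_+,\qquad F_p=b\,p^\sharp,\qquad Q_p=F_p-p,\qquad
\mathcal I(p',p)=-\big[p'(-s)\,b_\infty(s)\,p^\sharp(s)\big]_{-1}.
\end{equation}

\begin{proposition}\label{pro:ext}
Under the above condition on $S$, we have $Q_p\in\mathcal H_2$ and
\begin{equation}\label{eq:key}
\langle p'+Q,SF_p\rangle=\mathcal I(p',p)-\langle Q,Q_p\rangle\qquad\text{for all }Q\in\mathcal H_2 .
\end{equation}
The form $\mathcal I$ is symmetric, it is positive definite unless $S=0$ almost everywhere, and
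\begin{equation}\label{eq:min}
\mathcal I(p,p)=\|Q_p\|^2+\|\sqrt S F_p\|^2=\min_{Q\in\mathcal H_2}\Big(\|Q\|^2+\|\sqrt S(p+Q)\|^2\Big).
\end{equation}
\end{proposition}

Thus the value of the infinite-dimensional problem \eqref{eq:min} depends on $S$ only through the finitely many numbers $c_0,c_2,\dots,c_{2q}$.

\begin{proof}
We first note that \eqref{eq:key} and $Q_p\in\mathcal H_2$ imply the other claims. Choosing $Q=Q_{p'}$ gives
\begin{equation*}
\mathcal I(p',p)=\langle Q_{p'},Q_p\rangle+\langle F_{p'},SF_p\rangle .
\end{equation*}
This proves symmetry and the first equality in \eqref{eq:min}. The second follows from \eqref{eq:key} with $p'=p$ and the Cauchy--Schwarz inequality. If $\mathcal I(p,p)=0$, then $Q_p=0$ and $\sqrt S\,p=0$, which proves definiteness.

Suppose now that $S$ is bounded and supported in $[-A,A]$. Then \eqref{eq:cb} defines $b$ off the segment $\jj[-A,A]$. Since $S$ is even, the kernel $1/(s-\jj\nu)$ may be replaced by $s/(s^2+\nu^2)$. Hence $b(-s)=1/b(s)$, the function $b$ is bounded, and $b=b_\infty+\mathcal O(s^{-2q-3})$ at infinity. Its boundary values $b_-$ from the left and $b$ from the right are related by
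\begin{equation}\label{eq:jump}
b_-=1/\bar b=(1+S)\,b .
\end{equation}
The function $bp^\sharp-p$ is analytic and bounded off the segment, and it is $\mathcal O(1/s)$ at infinity. Its restriction $Q_p$ to the right half-plane therefore belongs to $\mathcal H_2$, and its restriction to the left half-plane is orthogonal to $\mathcal H_2$. By \eqref{eq:jump}, the latter has the boundary values $Q_p+SF_p$, so that
\begin{equation*}
\langle Q,SF_p\rangle=-\langle Q,Q_p\rangle .
\end{equation*}
Next, shrinking a large, positively oriented circle onto the segment gives
\begin{equation*}
-\mathcal I(p',p)=\frac1{2\pi\jj}\oint p'(-s)b(s)p^\sharp(s)\,\mrm ds
=\frac1{2\pi}\int_{\mathbb R}\overline{p'}\,(b-b_-)\,p^\sharp\,\mrm d\omega=-\langle p',SF_p\rangle .
\end{equation*}
The last two identities yield \eqref{eq:key}.

For general $S$, apply this to $S_l=\min\{S,l\}\mathbf 1_{[-l,l]}$, and mark the associated objects by $l$. The moments converge, and so do $p_l^\sharp$ and $\mathcal I_l$. Since $\log(1+S)\le\sqrt S$, we have $\log(1+S_l)\to\log(1+S)$ in $\mathcal L_2$. The Cauchy integral is continuous from $\mathcal L_2$ to $\mathcal H_2$. Thus $b_l\to b$ in the right half-plane and, along a subsequence, almost everywhere on the axis.

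By \eqref{eq:min}, the functions $Q_{p,l}$ are bounded in $\mathcal H_2$. Hence their pointwise limit $Q_p$ belongs to $\mathcal H_2$ and is their weak limit. Finally, $|S_lF_{p,l}|$ is at most a constant times $\min\{S,\sqrt S\}(1+|\omega|)^q$. Dominated convergence on the left of \eqref{eq:key} and weak convergence on the right complete the proof.
\end{proof}

We now turn \eqref{eq:key} into an estimator. To allow for prior knowledge of the roll-off of the governor, let $\Lambda(s)=(1+\tau s)^r$ with $\tau>0$ and an integer $r\ge0$, and take $q=r+1$. For $v=[m\ \ d]^\top$, put $p_v=\Lambda(s)(ms+d)$ and write $F_v,Q_v$ for $F_{p_v},Q_{p_v}$. Define the symmetric $2\times2$ matrix $J$ by
\begin{equation*}
|v|_J^2:=v^\top Jv=\mathcal I(p_v,p_v).
\end{equation*}
Given a nonzero weight $S$ and an empirical frequency response $\tilde Z$, the estimate $\hat\theta$ is the solution of the two linear equations
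\begin{equation}\label{eq:est}
v^\top J\hat\theta=\langle\Lambda(\tilde Z-G_0),SF_v\rangle,\qquad v\in\mathbb R^2 .
\end{equation}
If $\Lambda(G-G_0)\in\mathcal H_2$, then \eqref{eq:Z} and \eqref{eq:key} give the error equation
\begin{equation}\label{eq:err}
v^\top J(\hat\theta-\theta)=-\langle\Lambda(G-G_0),Q_v\rangle+\langle\Lambda(\tilde Z-Z),SF_v\rangle .
\end{equation}

For $r=0$, all these objects are simple. From
\begin{equation*}
b_\infty=1-\frac{c_0}{s}+\frac{c_0^2}{2s^2}+\frac{c_2-c_0^3/6}{s^3}+\dots
\end{equation*}
we obtain $p_v^\sharp=ms+d+mc_0$ and
\begin{equation*}
b_\infty p_v^\sharp=ms+d-\frac{mc_0^2/2+dc_0}{s}+\frac{m(c_2+c_0^3/3)+dc_0^2/2}{s^2}+\dots
\end{equation*}
Consequently,
\begin{equation}\label{eq:J}
J=\begin{bmatrix}c_2+c_0^3/3&c_0^2/2\\ c_0^2/2&c_0\end{bmatrix},
\end{equation}
and \eqref{eq:est} becomes
\begin{equation}\label{eq:closed}
\hat M=\frac{\langle\tilde Z-G_0,\,Sb\,(s+c_0/2)\rangle}{c_2+c_0^3/12},\qquad
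\hat D=\frac{\langle\tilde Z-G_0,\,Sb\rangle}{c_0}-\frac{c_0}2\hat M .
\end{equation}

\subsection{Influence of bounded noise on the estimation from a transient}
In this subsection, $r=0$. A \emph{scenario} consists of parameters, a governor, noise signals and a trajectory of \eqref{eq:model}--\eqref{eq:gov} on the whole time axis with $x_2,\dot x_2\in\mathcal L_2$. Let $U$, $\tilde U$, $\tilde P$, $W_1$ and $W_2$ be the Fourier transforms of $x_2$, $\dot{\hat x}_1$, $T_\mrm{ref}-\hat T_\mrm{e}$, $w_1$ and $w_2:=-w_\mrm{m}-w_\mrm{e}$, respectively. Without any linearization,
\begin{equation}\label{eq:data}
\tilde U=U+sW_1,\qquad \tilde P=ZU+W_2 .
\end{equation}
The noise is bounded only on a symmetric measurable set $B$ of trusted frequencies. One may take $B=\mathbb R$, or exclude slow set point changes and frequencies beyond the PMU bandwidth. A scenario is called \emph{admissible} if $\theta\in\Pi:=[\underline M,\overline M]\times[0,\overline D]$, where $\underline M>0$, and
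\begin{equation}\label{eq:budget}
\frac{\|G-G_0\|^2}{K^2}+\frac{\|W_1\|_B^2}{\eps_1^2}+\frac{\|W_2\|_B^2}{\eps_2^2}\le1 .
\end{equation}
Here $\Pi$, $K>0$, $\eps_2>0$ and $\eps_1\ge0$ are known. The case $\eps_1=0$ means that $W_1=0$ and that all terms containing $W_1$ are omitted. Bounding each term of \eqref{eq:budget} by one instead would change the error bounds below by a factor of at most $\sqrt3$, up to the remainder terms.

The SNR of a scenario is defined as
\begin{equation}\label{eq:S}
S=\frac{K^2|U|^2}{n_M^2}\,\mathbf 1_B,\qquad n_M(\omega)=\sqrt{\eps_2^2+\eps_1^2M^2\omega^4}.
\end{equation}
As $U$ and $M$ are unknown, the estimator evaluates \eqref{eq:closed} with
\begin{equation}\label{eq:St}
\tilde Z=\tilde P/\tilde U\qquad\text{and the weight}\qquad\tilde S=\frac{K^2|\tilde U|^2}{n_{M^+}^2}\,\mathbf 1_B ,
\end{equation}
where the integrands are set to zero wherever $\tilde S=0$. A first pass uses $M^+=\overline M$, and a second pass uses the improved bound \eqref{eq:Mplus} below. If $\eps_1=0$, one pass suffices. The next result describes the accuracy of this estimator and shows that it cannot be improved.

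\begin{theorem}\label{thm:tr}
There are constants $C,c_*\ge0$, which depend only on $K$, $G_0$, $\Pi$ and $\eps_1/\eps_2$ and are both zero if $\eps_1=0$, with the following property. Consider an admissible scenario with parameters $\theta$, compute $c_0$, $c_2$ and $J$ from \eqref{eq:cb}, \eqref{eq:J} and \eqref{eq:S}, and assume $c_0>c_*$.
\begin{enumerate}
\item[(a)] The parameters $\theta'$ of every admissible scenario with the same PMU data, in particular $\theta'=\theta$, satisfy
\begin{equation*}
|\hat\theta-\theta'|_J\le K\big(1+Cc_0^{-1/2}\big).
\end{equation*}
\item[(b)] Suppose that the given scenario has $G=G_0$ and no noise or torque disturbance. Then every $\theta'\in\Pi$ with
\begin{equation*}
|\theta'-\theta|_J\le K\big(1-Cc_0^{-1/2}\big)
\end{equation*}
is the parameter vector of an admissible scenario with identical measured phasors.
\end{enumerate}
\end{theorem}

The half-widths of the ellipse $|v|_J\le K$ along the coordinate axes are
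\begin{equation}\label{eq:rho}
\rho_M=\frac{K}{\sqrt{c_2+c_0^3/12}},\qquad
\rho_D=\frac{K}{\sqrt{c_0}}\sqrt{\frac{c_2+c_0^3/3}{c_2+c_0^3/12}} .
\end{equation}
Up to the factor $1+Cc_0^{-1/2}$, part (a) guarantees these errors. Suppose that the ellipse centered at $\theta$ lies in $\Pi$. Then, by part (b), opposite points of it cannot be told apart, up to the factor $1-Cc_0^{-1/2}$, and no estimator guarantees smaller errors. Every speed record occurs in a scenario as in (b): compute $T_\mrm{e}$ from \eqref{eq:swing}, and take $\vec\psi=\ee^{\jj x_1}$, $\vec I=T_\mrm{e}\vec\psi$ and $x_3=E_\mrm{f}=1$.

\begin{proof}
The letter $C$ denotes constants with the stated dependence. Let
\begin{equation*}
\gamma=\sup_\omega\frac{(1+|\omega|)\,\eps_1|\omega|}{n_{\underline M}(\omega)}<\infty .
\end{equation*}
For $M^+\ge\underline M$, we have
\begin{equation}\label{eq:dU}
\frac{|\tilde U-U|}{n_{M^+}}\le\frac{\gamma}{1+|\omega|}\,\frac{|W_1|}{\eps_1}.
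\end{equation}
Hence both $S$ and $\tilde S$ satisfy the condition of Proposition~\ref{pro:ext} with $q=1$. Objects computed from $\tilde S$ carry a tilde.

\emph{Step 1: Bounds on $F_v$.} For any such weight, write $F_v=b\,(ms+a)$ with $a=d+mc_0$. By \eqref{eq:J},
\begin{equation}\label{eq:ma}
|v|_J^2\ge c_0\big(a^2-amc_0+m^2c_0^2/3\big)\ge\max\{c_0a^2/4,\ c_0^3m^2/12\}.
\end{equation}
Moreover, $|b|\le1$, $\sqrt S|b|\le1$ and $\|\sqrt Sb\|^2\le c_0$, the last because $S/(1+S)\le\log(1+S)$. Since also $\|1/(1+|\omega|)\|\le1$, it follows for $c_0\ge1$ that
\begin{equation}\label{eq:small}
\max\left\{\Big\|\frac{F_v}{1+|\omega|}\Big\|_\infty,\ \Big\|\frac{\sqrt SF_v}{1+|\omega|}\Big\|_\infty,\ \Big\|\frac{\sqrt SF_v}{1+|\omega|}\Big\|\right\}
\le|m|\sqrt{c_0}+|a|\le\frac{6|v|_J}{\sqrt{c_0}} .
\end{equation}

\emph{Step 2: The error of one pass.} Consider any admissible scenario, and let $M^+\in[M,\overline M]$. By \eqref{eq:data},
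\begin{equation*}
\tilde Z-Z=E_1+E_2,\qquad E_1=\frac{W_2-Ms^2W_1}{\tilde U},\qquad E_2=-\frac{s(D+G)W_1}{\tilde U}.
\end{equation*}
On $B$, the Cauchy--Schwarz inequality gives $\tilde S|E_1|^2\le K^2(|W_1|^2/\eps_1^2+|W_2|^2/\eps_2^2)$. Together with \eqref{eq:min} and \eqref{eq:budget}, this yields
\begin{equation*}
|\langle G-G_0,\tilde Q_v\rangle|+|\langle E_1,\tilde S\tilde F_v\rangle|\le K|v|_{\tilde J}.
\end{equation*}
If $\eps_1=0$, then $E_2=0$ and $\tilde S=S$, so \eqref{eq:err} with $v=\hat\theta-\theta$ proves (a). Otherwise, if $\tilde c_0\ge1$, then \eqref{eq:dU} and \eqref{eq:small} give
\begin{equation*}
|\langle E_2,\tilde S\tilde F_v\rangle|\le K\gamma\,\Big\|(D+G)\frac{\tilde S^{1/2}\tilde F_v}{1+|\omega|}\Big\|\le KC_1\tilde c_0^{-1/2}|v|_{\tilde J},\qquad C_1=6\gamma(\overline D+\|G_0\|+K).
\end{equation*}
Therefore
\begin{equation}\label{eq:cert}
|\hat\theta-\theta|_{\tilde J}\le K\big(1+C_1\tilde c_0^{-1/2}\big).
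\end{equation}
This ellipse can be computed from the data.

\emph{Step 3: Proof of (a).} For the given scenario, $n_{M^+}\le(M^+/M)n_M$. Inserting $Q=\tilde Q_v$ into the minimum \eqref{eq:min} for the weight $S$, and using \eqref{eq:dU}, we obtain
\begin{equation}\label{eq:cmp}
|v|_J\le\frac{M^+}{M}\left(|v|_{\tilde J}+K\gamma\Big\|\frac{\tilde F_v}{1+|\omega|}\Big\|_\infty\right).
\end{equation}
For $v=[0\ \ 1]^\top$, this gives $\sqrt{c_0}\le(\overline M/\underline M)(\sqrt{\tilde c_0}+K\gamma)$. Thus, for large $c_*$, we have $\tilde c_0\ge c_0/C\ge1$ for every $M^+\in[M,\overline M]$.

By \eqref{eq:ma} and \eqref{eq:cert}, the result $\hat M$ of the first pass lies within
\begin{equation*}
\mu=\sqrt{12}\,K(1+C_1)\tilde c_0^{-3/2}\le Cc_0^{-3/2}
\end{equation*}
of the inertia of every admissible scenario with these data. The second pass uses
\begin{equation}\label{eq:Mplus}
M^+=\min\{\overline M,\hat M+\mu\}.
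\end{equation}
This is an upper bound for all these inertias, so \eqref{eq:cert} holds in the second pass for every $\theta'$ in (a). Furthermore, $M^+\le M+2\mu$, so \eqref{eq:small} and \eqref{eq:cmp} give $|v|_J\le(1+Cc_0^{-1/2})|v|_{\tilde J}$. This proves (a).

\emph{Step 4: Proof of (b).} Let $v=\theta'-\theta$ and $G'=G_0+Q_v$, so that $Z'=Z+F_v$. Define
\begin{equation*}
R=-F_vU\in\mathcal L_2,\qquad n'=\sqrt{\eps_2^2+\eps_1^2|sZ'|^2}.
\end{equation*}
Outside $B$, choose $W_1=0$ and $W_2=R$. On $B$, choose
\begin{equation*}
W_1=-\frac{\eps_1^2\,\overline{sZ'}\,R}{n'^2},\qquad W_2=\frac{\eps_2^2R}{n'^2}.
\end{equation*}
Then $W_2-sZ'W_1=R$, and $U'=U-sW_1$ satisfies
\begin{equation}\label{eq:same}
U'+sW_1=U,\qquad Z'U'+W_2=ZU .
\end{equation}
For this choice, the left-hand side of \eqref{eq:budget} equals
\begin{equation}\label{eq:cost}
K^{-2}\Big(\|Q_v\|^2+\Big\|\frac{n_M}{n'}\sqrt SF_v\Big\|^2\Big).
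\end{equation}
If $\eps_1=0$, then $n'=n_M$, and \eqref{eq:cost} equals $|v|_J^2/K^2\le1$.

Let $\eps_1>0$. By \eqref{eq:ma} and $|v|_J\le K$, we have $|m|\le Cc_0^{-3/2}$ and $|Z'-Ms|\le|m||\omega|+C$. Hence
\begin{equation*}
\Big|1-\frac{n'}{n_M}\Big|\le\frac{\eps_1|\omega|\,|Z'-Ms|}{n_M}\le\frac{|m|}{\underline M}+\frac{C}{1+|\omega|}.
\end{equation*}
For large $c_*$, the right-hand side is at most $1/2$ outside a fixed bounded interval. On that interval, $n_M/n'\le n_M/\eps_2\le C$. Consequently, at all frequencies,
\begin{equation*}
\frac{n_M}{n'}\le1+C|m|+\frac{C}{1+|\omega|}.
\end{equation*}
By \eqref{eq:min} and \eqref{eq:small}, the square root of \eqref{eq:cost} is at most $(1+Cc_0^{-1/2})|v|_J/K\le1$. So \eqref{eq:budget} holds. In addition, $(1+\omega^2)|W_1|\le C|R|$, so that $w_1,\dot w_1,\ddot w_1\in\mathcal L_2$.

It remains to realize these signals in the nonlinear model. Take
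\begin{equation*}
x_1'=x_1-w_1,\qquad \vec V'=\ee^{-\jj w_1}\vec V,\qquad \vec I'=\ee^{-\jj w_1}\vec I,\qquad w_\mrm{m}=-w_2,
\end{equation*}
and keep $x_3$ and $E_\mrm{f}$. A common rotation leaves $I_\mrm{d}$ and $T_\mrm{e}$ unchanged, so \eqref{eq:flux} and \eqref{eq:stator} still hold. By \eqref{eq:same}, the swing equation holds with $\theta'$ and $G'$. A PMU with the error $w_1$ in both phase angles reports the original phasors $\vec V$ and $\vec I$, and its torque error is $w_\mrm{e}=0$.
\end{proof}

\begin{remark}\label{rem:K0}
If $\eps_1=0$, the scenarios in (b) have the same true terminal signals. A network model or further PMUs in the grid are then of no help. Letting $K\to0$ in this case gives $\rho_M\to\eps_2/\|sU\|_B$ and $\rho_D\to\eps_2/\|U\|_B$, which are the least-squares errors for a known governor.
\end{remark}

Evaluating \eqref{eq:rho} shows how the optimal errors depend on the noise level.

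\begin{corollary}\label{cor:rates}
Fix $K$, $\eps_1/\eps_2$, $\theta$ in the interior of $\Pi$ and a transient with $\|U\|_B>0$, and let $\eps_2\to0$. Then the optimal worst-case errors are asymptotic to $\rho_M$ and $\rho_D$, and they tend to zero. Moreover:
\begin{enumerate}
\item[(i)] If $B$ is bounded, has measure $|B|$, and $U\ne0$ almost everywhere on $B$, then
\begin{equation*}
\rho_M\sim\sqrt{12}\,K\Big(\frac{|B|}{\pi}\log\frac1{\eps_2}\Big)^{-3/2},\qquad
\rho_D\sim2K\Big(\frac{|B|}{\pi}\log\frac1{\eps_2}\Big)^{-1/2}.
\end{equation*}
\item[(ii)] Let $B=\mathbb R$ and $\eps_1>0$. Let $\omega^2|U|$ be bounded and tend to $\varrho>0$ as $|\omega|\to\infty$, which corresponds to a load step that makes $\dot x_2$ jump by $\varrho$. Then
\begin{equation*}
\rho_M\sim\frac{K}{\sqrt{2\cos(\pi/8)}}\Big(\frac{M\eps_1}{K\varrho}\Big)^{3/8},\qquad
\rho_D\sim\frac{K}{\sqrt{2\sin(\pi/8)}}\Big(\frac{M\eps_1}{K\varrho}\Big)^{1/8}.
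\end{equation*}
\end{enumerate}
\end{corollary}

\begin{proof}
We have $S=S_1/\eps_2^2$ with a fixed integrable $S_1\neq0$. By monotone convergence, $c_0\to\infty$. Since $\rho_M\le\sqrt{12}Kc_0^{-3/2}$ and $\rho_D\le2Kc_0^{-1/2}$, the first claim follows from Theorem~\ref{thm:tr}.

In case (i), the ratio $\log(1+S)/\log\eps_2^{-2}$ tends to one on $B$ and is eventually bounded by $1+S_1$. Thus $c_0\sim(|B|/\pi)\log(1/\eps_2)$, while $c_2=\mathcal O(c_0)$.

In case (ii), let $\lambda=(K\varrho/(M\eps_1))^{1/4}$. Then $S(\lambda x)$ tends to $x^{-8}$ and is bounded by a constant multiple of it. By dominated convergence,
\begin{equation*}
\frac{c_k}{\lambda^{k+1}}\to\frac1\pi\int_0^\infty x^k\log(1+x^{-8})\,\mrm dx=\frac{1}{(k+1)\sin((k+1)\pi/8)},\qquad k=0,2.
\end{equation*}
Substitution into \eqref{eq:rho} gives the claim.
\end{proof}

\subsection{Influence of random noise on the estimation from ambient data}
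Ambient records are long, and random noise averages out. We now determine what this is worth when the governor is unknown. The roll-off order $r\ge0$ is arbitrary in this subsection.

Let $h$ be the sampling period, and let $B\subset(-\pi/h,\pi/h)$ be a symmetric finite union of compact intervals of positive length. Put $\beta=|B|/(2\pi)$. The signals $x_1$ and $T_\mrm{ref}-T_\mrm{e}$ pass through a common LTI filter whose frequency response vanishes outside $B$. This is an idealized small-signal description of the band limitation of a PMU. We assume that the filter outputs form a zero-mean stationary process $z$ with $2\times2$ spectral density $\Phi$, and that $w_\mrm{m}$ has no content in $B$. Then
\begin{equation}\label{eq:Phi}
\Phi=\Phi_{11}\begin{bmatrix}1\\ sZ\end{bmatrix}\begin{bmatrix}1\\ sZ\end{bmatrix}^* .
\end{equation}
The data are
\begin{equation*}
y[k]=z(kh)+w[k],\qquad k=1,\dots,N.
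\end{equation*}
The vectors $w[k]$ are independent, identically distributed and independent of $z$, with zero mean and unknown covariance. A family of such experiments is called \emph{regular} if the following conditions hold with bounds that are uniform over the family.
\begin{enumerate}
\item[(R1)] $\Lambda(G-G_0)\in\mathcal H_2$ and $\|\Lambda(G-G_0)\|\le K$.
\item[(R2)] $\Phi$ and each of its derivatives are bounded. On each compact subset of $\mrm{int}\,B\setminus\{0\}$, $\Phi_{11}$ is bounded away from zero.
\item[(R3)] $y$ is fourth-order stationary, with absolutely summable cumulants of orders two and four.
\end{enumerate}
These conditions admit Gaussian and Laplacian noise, as considered in \cite{LM22b}, and they do not require a linear network.

For the lower bound, a \emph{reference experiment} is one which satisfies (R2) and has $M,D>0$, a rational governor $G=G_0$, and Gaussian noise with positive definite covariance. In addition, the electrical subsystem and the network obey
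\begin{equation*}
T_\mrm{ref}-T_\mrm{e}=\xi-\mathcal N(s)x_1,
\end{equation*}
with a rational $\mathcal N$ and a stationary Gaussian load process $\xi$. The loop is stable in the sense that the transfer function $L=s/(sZ+\mathcal N)$ from $\xi$ to $x_2$ satisfies $(1+s)L\in\mathcal H_\infty$.

Finally, define
\begin{equation}\label{eq:sigma}
\sigma_1(N)=\frac{K\,(r+1)!\,(2r+2)\sqrt{2r+3}}{\tau^r(\beta\log N)^{r+3/2}},\qquad
\sigma_2(N)=\frac{K\,r!\,(2r+2)\sqrt{2r+1}}{\tau^r(\beta\log N)^{r+1/2}} .
\end{equation}
For an estimator and a family, let $\mathcal R_i(N)$ be the supremum of $(\mathbb E(\hat\theta_i-\theta_i)^2)^{1/2}$ over the family.

\begin{theorem}\label{thm:amb}
Consider the band-limited ambient model above, and let $\delta>0$.
\begin{enumerate}
\item[(a)] There is an estimator of the form \eqref{eq:est}, which uses only the data and $B,h,G_0,\Lambda,\delta$, such that for every regular family
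\begin{equation*}
\limsup_{N\to\infty}\mathcal R_i(N)/\sigma_i(N)\le1+\delta,\qquad i=1,2.
\end{equation*}
\item[(b)] For every reference experiment, there is a regular family of stable experiments, obtained by changing only $\theta$ and $G$, on which every estimator satisfies
\begin{equation*}
\liminf_{N\to\infty}\mathcal R_i(N)/\sigma_i(N)\ge1-\delta,\qquad i=1,2.
\end{equation*}
\end{enumerate}
\end{theorem}

Hence the parameters can be estimated consistently at a fixed noise level, but only at a logarithmic rate. To leading order, the noise level, the shape of the load spectrum, the network and the position of the band are all irrelevant. For $r=0$, halving $\sigma_1$ requires $N$ to be replaced by $N^{2^{2/3}}\approx N^{1.59}$.

\begin{proof}
The letter $C$ now denotes constants independent of $N$ and of the member of the family.

\emph{Step 1: Asymptotics of $J$.} Consider weights supported in a fixed bounded interval, with $c_0\to\infty$. Then $c_{2k}=\mathcal O(c_0)$, so the coefficients of $b_\infty(c_0\zeta)$ converge to those of $\ee^{-1/\zeta}$. Taylor's formula with integral remainder gives
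\begin{equation*}
\ee^{-1/\zeta}\big[\ee^{1/\zeta}\zeta^k\big]_+=\zeta^k-\frac1\zeta\int_0^1\frac{x^k}{k!}\,\ee^{-x/\zeta}\,\mrm dx,
\end{equation*}
and therefore
\begin{equation*}
-\Big[(-\zeta)^l\,\ee^{-1/\zeta}\big[\ee^{1/\zeta}\zeta^k\big]_+\Big]_{-1}=\int_0^1\frac{x^l}{l!}\,\frac{x^k}{k!}\,\mrm dx .
\end{equation*}
This Gram matrix is positive definite. Writing $p(c_0\zeta)=\sum_kP_k\zeta^k$ and substituting $s=c_0\zeta$ in \eqref{eq:defI}, we obtain, uniformly in $p$,
\begin{equation}\label{eq:hilb}
\mathcal I(p,p)=(1+o(1))\,c_0\int_0^1\Big(\sum_kP_k\frac{x^k}{k!}\Big)^2\mrm dx .
\end{equation}
Since $p_v(c_0\zeta)=(\tau c_0)^r(\zeta+1/(\tau c_0))^r(mc_0\zeta+d)$, it follows that, uniformly in $v$,
\begin{equation*}
|v|_J^2=(1+o(1))\,\tau^{2r}c_0^{2r+1}\int_0^1\Big(\frac{mc_0\,x^{r+1}}{(r+1)!}+\frac{d\,x^r}{r!}\Big)^2\mrm dx .
\end{equation*}
The inverse of the Gram matrix of $(x^{r+1},x^r)$ has the diagonal entries $(2r+2)^2(2r+3)$ and $(2r+2)^2(2r+1)$. Thus $K\sqrt{(J^{-1})_{ii}}$ is asymptotic to \eqref{eq:sigma} with $\beta\log N$ replaced by $c_0$.

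By \eqref{eq:hilb}, the coefficients of $p_v(c_0\zeta)$ are $\mathcal O(c_0^{-1/2}|v|_J)$. The same holds for $p_v^\sharp(c_0\zeta)$, because the coefficients of $1/b_\infty(c_0\zeta)$ converge. For large $c_0$, this gives
\begin{equation}\label{eq:coef}
\text{all coefficients of }p_v^\sharp(s)\text{ are }\mathcal O\big(c_0^{-1/2}|v|_J\big).
\end{equation}

\emph{Step 2: Proof of (a).} Fix $\eta\in(0,1/2)$ and a symmetric compact set $B'\subset\mrm{int}\,B\setminus\{0\}$ of positive measure. For $k\ge0$, let
\begin{equation*}
\hat R[k]=\frac1{N-k}\sum_{l=1}^{N-k}y[l+k]\,y[l]^\top,\qquad \hat R[-k]=\hat R[k]^\top,
\end{equation*}
and define
\begin{equation*}
\hat\Phi(\omega)=h\sum_{|k|\le N^\eta}\hat R[k]\,\ee^{-\jj\omega kh}-\hat\Sigma .
\end{equation*}
The constant matrix $\hat\Sigma$ is chosen such that $\hat\Phi$ has zero mean on the stop band $[-\pi/h,\pi/h]\setminus B$.

Each $\hat R[k]$ is unbiased. Expanding fourth moments into cumulants and using (R3) shows that its entries have variance at most $C/N$ for $|k|\le N^\eta$. By (R2), the covariances decay faster than any power of the lag, so the sum of their squares over $|k|>N^\eta$ is at most $C/N$. By Parseval's identity, the trigonometric sum thus estimates the spectral density of $y$ with integrated mean square error at most $CN^{\eta-1}$. That density equals $\Phi$ plus a constant matrix, and $\Phi$ vanishes on the stop band. So $\hat\Sigma$ estimates this constant with the same accuracy, and
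\begin{equation*}
\mathbb E\|\hat\Phi-\Phi\|_B^2\le CN^{\eta-1}.
\end{equation*}

On $B'$, set
\begin{equation*}
\tilde Z=\frac{\hat\Phi_{21}}{s\max\{\hat\Phi_{11},1/\log N\}}.
\end{equation*}
By (R2) and \eqref{eq:Phi}, the function $sZ=\Phi_{21}/\Phi_{11}$ is uniformly bounded on $B'$, and $\Phi_{11}\ge1/\log N$ there for large $N$. The truncation then does not increase the error of $\hat\Phi_{11}$, so that
\begin{equation*}
|\tilde Z-Z|\le C\log N\,\big(|\hat\Phi_{21}-\Phi_{21}|+|\hat\Phi_{11}-\Phi_{11}|\big)\quad\text{on }B'.
\end{equation*}
Use \eqref{eq:est} with $S=N^{1-2\eta}\mathbf 1_{B'}$. By \eqref{eq:err}, \eqref{eq:min}, (R1) and the Cauchy--Schwarz inequality,
\begin{equation*}
\mathbb E|\hat\theta-\theta|_J^2\le K^2+\mathbb E\|\sqrt S\Lambda(\tilde Z-Z)\|^2\le K^2+CN^{-\eta}\log^2N .
\end{equation*}
Moreover, $v_i^2\le(J^{-1})_{ii}|v|_J^2$ for all $v$, and $c_0\sim(1-2\eta)\frac{|B'|}{2\pi}\log N$. Choosing $\eta$ small and $|B'|$ close to $|B|$, we obtain (a) from Step 1.

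\emph{Step 3: Two alternatives.} Let $\chi$ be even, smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $B$. Define the weight by $1+S=N^\chi$, so that $c_0=\frac{\log N}{2\pi}\int\chi\,\mrm d\omega$. Then $b=N^{-\phi}$, where $\phi$ is the Cauchy integral of $\chi$. It does not depend on $N$ and has smooth boundary values with real part $\chi/2$.

Fix $i\in\{1,2\}$, and choose $v$ with $|v|_J=K$ and $v_i=K\sqrt{(J^{-1})_{ii}}$. In the reference experiment, replace the parameters and the governor by
\begin{equation*}
\theta^\pm=\theta\pm v,\qquad G^\pm=G_0\pm Q_v/\Lambda .
\end{equation*}
By \eqref{eq:min}, condition (R1) holds. Since $v\to0$, the parameters remain positive for large $N$. We have $Z^\pm=Z\pm\Delta$ with $\Delta=b\,p_v^\sharp/\Lambda$, and \eqref{eq:coef} gives
\begin{equation}\label{eq:Delta}
|\Delta(s)|\le C(\log N)^{-1/2}\,|1+s|\,|b(s)|,\qquad\mrm{Re}\,s\ge0 .
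\end{equation}
Thus $\|\Delta L\|_\infty\to0$, and the new loops $L/(1\pm\Delta L)$ are stable for large $N$.

The new spectral densities $\Phi^\pm$ are given by \eqref{eq:Phi} with $Z^\pm$ and $\Phi_{11}/|1\pm\Delta L|^2$. On $B$, we have $|b|=N^{-1/2}$, and the $k$-th derivative of $\Delta$ is $\mathcal O(N^{-1/2}\log^kN)$. Hence $\Phi^\pm\to\Phi$ uniformly, together with each derivative. Since the data are Gaussian, (R3) follows from (R2). The experiments obtained for both signs, both $i$ and all sufficiently large $N$ therefore form a regular family.

\emph{Step 4: Proof of (b).} Let $\Gamma_\pm$ be the covariance matrices of the $N$ samples under the two alternatives. Their eigenvalues are at least the smallest eigenvalue $\lambda_0>0$ of the noise covariance. The sum of the two Kullback--Leibler divergences between the data distributions is
\begin{equation*}
\tfrac12\mrm{tr}\big[\Gamma_-^{-1}(\Gamma_+-\Gamma_-)\Gamma_+^{-1}(\Gamma_+-\Gamma_-)\big]
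\le\frac{\|\Gamma_+-\Gamma_-\|_\mrm{F}^2}{2\lambda_0^2}
\le CN\|\Phi^+-\Phi^-\|_B^2\le\frac{C}{\log N}.
\end{equation*}
Here we used the block Toeplitz structure, Parseval's identity and \eqref{eq:Delta}. By Pinsker's inequality, the densities $f_\pm$ of the data satisfy $\int\min\{f_+,f_-\}\to1$.

Every estimate obeys $(\hat\theta_i-\theta_i^+)^2+(\hat\theta_i-\theta_i^-)^2\ge2v_i^2$. Integrating against $\min\{f_+,f_-\}$ yields
\begin{equation*}
\mathcal R_i(N)^2\ge(1-o(1))\,K^2(J^{-1})_{ii}.
\end{equation*}
Choosing $\int\chi\,\mrm d\omega$ close to $|B|$, we obtain (b) from Step 1.
\end{proof}

\begin{remark}
The logarithmic rates are already forced by rational governors of moderate order. Let $r=0$, $B\subset[-\Omega,\Omega]$, $\alpha=\ee\,\Omega$ and $k=\lceil\frac12\log N\rceil$, and define $Q\in\mathcal H_2$ by
\begin{equation*}
\Delta=\frac{m\,s^{k+1}}{(s+\alpha)^k}=m\,(s-k\alpha+Q).
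\end{equation*}
Then $|Q|\le3k\alpha$ for $|\omega|\le k\alpha$, and Taylor's formula gives $|Q|\le(k\alpha)^2/|\omega|$. Thus $\|Q\|\le2(k\alpha)^{3/2}$, and $m=K/(2(k\alpha)^{3/2})$ complies with (R1). Furthermore, $|\Delta|\le m|s|$ in the right half-plane and $|\Delta|\le m\Omega N^{-1/2}$ on $B$. Steps 3 and 4 then give the same orders as \eqref{eq:sigma}, with smaller constants. For $N=10^6$, the perturbation has order seven and only real poles.
\end{remark}

\section{Numerical results}
We illustrate the size of the limits by evaluating \eqref{eq:rho}; no time-domain simulation is involved. The speed is expressed in per unit, so that $M=2H$. A steam unit with 5\,\% droop and
\begin{equation*}
G(s)=\frac{20\,(1+2.1s)}{(1+0.5s)(1+7s)}
\end{equation*}
has $\|G\|\approx7.8$. Accordingly, we take $G_0=0$ and $K=8$. We let $\eps_1=0$, so that Theorem~\ref{thm:tr} is exact, and we assume a constant $S$ on the band up to $1$\,Hz. Then $c_0=2\log(1+S)$ and $c_2=4\pi^2c_0/3$. Table~\ref{tab:num} lists the optimal errors when the prior bounds $\Pi$ are inactive, together with those for a known governor from Remark~\ref{rem:K0}.

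\begin{table}[h]
\centering
\caption{Optimal worst-case errors for the same record and noise level.}
\label{tab:num}
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{Unknown governor}&\multicolumn{2}{c}{Known governor}\\
$S$&$M$ [s]&$D$ [pu]&$M$ [s]&$D$ [pu]\\
\midrule
$10^2$&0.585&3.77&0.156&0.566\\
$10^4$&0.290&3.25&0.0156&0.0566\\
$10^6$&0.174&2.84&0.00156&0.00566\\
\bottomrule
\end{tabular}
\end{table}

For $H=5$\,s, the guaranteed inertia error falls from $5.9\,\%$ to $1.7\,\%$ over this range of $40$\,dB. In comparison, a least-squares fit which ignores the governor has the worst-case bias $K/(\sqrt2\|s\|_B)\approx1.10$\,s, or $11\,\%$, even without noise. The damping error hardly improves. In this example, an accurate value of $D$ requires a better governor model or a wider band.

\section{Conclusion}
This work removes the requirement in \cite{LM22b} of an accurately known mechanical torque for the estimation of inertia and damping, and it quantifies the resulting loss of accuracy. For known stator parameters and an LTI governor in an $\mathcal H_2$ ball, the information in a transient is described by two logarithmic moments of its SNR. The description is exact without rotor angle noise and asymptotically exact with it, and the limit is attained by the estimator \eqref{eq:closed}. Regular band-limited ambient data determine both parameters, at the logarithmic rates \eqref{eq:sigma} and no faster.

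The estimators process whole records. Recursive versions, governors with nonlinearities or power feedback, and unknown stator parameters are not treated here.

\end{document}
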